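# Recovering the Mean of Symmetric Positive Definite Matrices from Their Noise, with an Application to Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous matrix-log mean model for $m\times m$ symmetric positive definite matrices, the noise passes through the differential of the logarithm at the mean. Guarantees based on averaging therefore deteriorate without limit as the noise grows or the mean approaches a singular matrix. We ask how much the noise itself reveals about the mean. For isotropic subgaussian errors, we construct an estimator that uses only differences of observations and has squared Log-Euclidean error of order $m/n$, uniformly over all noise levels and all means, once $n$ exceeds a constant times $\log^3(em)$. This rate is minimax optimal, although the mean has about $m^2/2$ parameters. The estimator solves an operator scaling equation, and its analysis needs no spectral gap. We also obtain sharp conditions for recovering multiple change points. For Gaussian errors and bounded condition numbers, the signal strength required does not grow with the dimension.

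**Keywords:** change point, Log-Euclidean metric, minimax rate, operator scaling, sure coverage property.

## 1 Introduction

Studies of functional brain connectivity produce sequences of symmetric positive definite (SPD) matrices, and a central task is to estimate their means and locate the times at which these change. For such data, Lin, Kong and Sun (2019) introduced the model
$$\log Y_i=\log\mu_i+\log'_{\mu_i}\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\log'_\mu$ is the differential of the matrix logarithm at $\mu$. This operator distinguishes (1) from the classical matrix-log model of Chiu, Leonard and Tsui (1996).

In their theory, the operator enters only as a factor that inflates the noise. Suppose that the errors have standard deviation $\sigma$ in every direction and that the eigenvalues of the means are at least $\lambda$. Put $\nu=\sigma/\lambda$ and $d=m(m+1)/2$. The sample Fréchet mean has worst-case risk $d\nu^2/n$. Their scan procedure recovers jumps of size $\delta$ spaced $L$ apart when $\delta^2L\gtrsim\nu^2(d+\log n)$. Both bounds diverge at the boundary of the SPD cone.

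However, an operator that depends on the mean also carries information about it. We ask how accurately the mean can be recovered from the noise alone, and whether the divergence is intrinsic. It is not. The table gives our results up to constants, under a polylogarithmic lower bound on the sample size or segment length. The last column has matching lower bounds, for change points when $L\le n^{1-c}$.

| Problem | Using only the shift in $\log Y_i$ | This paper |
|---|---|---|
| Squared estimation error | $m^2\nu^2/n$ | $\min(m^2\nu^2,m)/n$ |
| Required $\delta^2L$: subgaussian errors, arbitrary means | no finite bound | $m\log n$ |
| Required $\delta^2L$: Gaussian errors, bounded condition number | $\nu^2(m\sqrt{\log n}+\log n)$ | $\min(\nu^2,1/m)(m\sqrt{\log n}+\log n)$ |

The main difficulty is to avoid any assumption on the spectrum of the mean. The entries of the noise can differ in scale by arbitrarily large factors, in an unknown basis. We let the data find their own normalization through operator scaling, and then undo the bias of this normalization. The correction can be poorly conditioned in some directions, but we show that such directions are too few to affect the rate.

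### 1.1 Related Literature

Inference for Log-Euclidean means has been developed by Schwartzman (2016) and Yang, Doss and Vemuri (2020), among others, with the covariance treated as a separate parameter. de Surrel et al. (2025) study likelihood estimation for wrapped Gaussian laws on the SPD cone. The idea that a variance function is informative about the mean is classical in fixed dimension (Gleser and Healy, 1976; Jobson and Fuller, 1980). We are not aware of earlier minimax results for model (1).

Our scan follows Niu and Zhang (2012) and Lin, Kong and Sun (2019). Liu, Gao and Samworth (2021) and Pilliat, Carpentier and Verzelen (2023) determined the optimal rates for Euclidean mean changes. For noise $N(0,\nu^2I_d)$, the latter obtain the dense boundary $\nu^2\{\sqrt{d\log(n/L)}+\log(n/L)\}$. The Gaussian boundary in model (1) is smaller by a factor of order $1+m\nu^2$. Luo et al. (2026) and Cen and Cho (2026) detect changes in both means and higher moments, in models without the link in (1).

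The closest methodological work is by Franks, Oliveira, Ramachandran and Walter (2021). They use operator scaling (Gurvits, 2004) to obtain rates free of the condition number in the matrix normal model. Their analysis, like that of Kwok, Lau and Ramachandran (2021), rests on a spectral gap of the scaled operator. In model (1) the covariance is not a Kronecker product, the scaling is biased, and the gap can be arbitrarily small. We use the bottom of the spectrum instead, whose role in symmetric scaling is familiar in the scalar case (Knight, Ruiz and Uçar, 2014).

## 2 Geometric Interpretation

Let $\mathrm{Sym}(m)$ be the space of symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_F=\|\cdot\|_2$, and $\|\cdot\|$ for the operator norm. The Log-Euclidean distance is $g(\mu,\mu')=\|\log\mu-\log\mu'\|_F$ (Arsigny et al., 2007).

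It is convenient to use the parameter $A=\log(\sigma\mu^{-1})$, for which $g$ becomes the Frobenius distance. Let $a_1,\dots,a_m$ be the eigenvalues of $A$. In an eigenbasis of $A$, the operator $D_A=\sigma\log'_\mu$ multiplies the $(j,l)$ entry by $K(a_j,a_l)$, where
$$K(x,y)=\frac{x-y}{e^{-y}-e^{-x}}=\int_0^\infty\frac{ds}{(e^{-x}+s)(e^{-y}+s)}. \tag{2}$$
The integral shows that $K$ is a positive semidefinite kernel, and hence so is $K^2$. This property replaces the spectral gap in our analysis.

## 3 Methodology

### 3.1 The Heterogeneous Matrix-log Mean Model

**Assumption 1.** In model (1), $\varepsilon_i=\sigma\xi_i$. The $\xi_i$ are independent, have mean zero, and satisfy, for some $\beta\ge1$ and all $X\in\mathrm{Sym}(m)$,
$$\mathbb E\langle X,\xi_i\rangle^2=\|X\|_F^2,\qquad \mathbb E e^{\langle X,\xi_i\rangle}\le e^{\beta^2\|X\|_F^2/2}.$$

The entries of $\xi_i$ need not be independent. We call the errors *Gaussian* when $\xi_i$ is standard normal on $\mathrm{Sym}(m)$, as in the simulations of Lin, Kong and Sun (2019).

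When the means are constant, we form the $N=\lfloor n/2\rfloor$ differences
$$Z_i=(\log Y_{2i}-\log Y_{2i-1})/\sqrt2=D_A\tilde\xi_i .$$
The $\tilde\xi_i$ again satisfy Assumption 1. The map $\Phi_A(X)=\mathbb E(Z_iXZ_i)$ depends only on $A$.

### 3.2 A Scaling Estimator

Consider the sample and population equations, in SPD matrices,
$$\widehat\Gamma=\frac1N\sum_{i=1}^NZ_i\widehat\Gamma^{-1}Z_i,\qquad \Gamma_A=\Phi_A(\Gamma_A^{-1}). \tag{3}$$

**Proposition 1.** *The population equation has a unique solution for every $A$. The map $F(A)=\log\Gamma_A$ is a diffeomorphism of $\mathrm{Sym}(m)$. For an absolute constant $C$ and all $A,A'$,*
$$m^{-1/2}\|A-A'\|_F\le C\,m^{-1/3}\|F(A)-F(A')\|_3. \tag{4}$$

We define
$$\hat\mu=\sigma\exp\{-F^{-1}(\log\widehat\Gamma)\},$$
and set $\hat\mu=\sigma I$ if the sample equation has no unique solution.

Computing $\widehat\Gamma$ is a geodesically convex minimization. The matrix $F^{-1}(\log\widehat\Gamma)$ has the same eigenvectors as $\widehat\Gamma$. Its eigenvalues solve the $m$ scalar equations
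$$\sum_l\tfrac12(1+1_{j=l})K^2(a_j,a_l)=\hat\gamma_j\hat\gamma_l\text{-weighted to one, that is,}\quad \sum_l\frac{(1+1_{j=l})K^2(a_j,a_l)}{2\hat\gamma_j\hat\gamma_l}=1,$$
where the $\hat\gamma_j$ are the eigenvalues of $\widehat\Gamma$.

### 3.3 Local Scan Procedures

Let $\tau_1<\dots<\tau_J$ be the times at which $\mu_\tau\ne\mu_{\tau+1}$. Let $\Theta(\delta,L)$ be the set of mean sequences whose segments all have length at least $L$ and whose jumps all have $g$-size at least $\delta$. Constant sequences are included. Put $h=4\lfloor L/16\rfloor$. For $h\le x\le n-h$, we compare the windows $(x-h,x]$ and $(x,x+h]$ using one of two statistics.

The first is $T_1(x)=g^2(\hat\mu_-,\hat\mu_+)$, where $\hat\mu_\pm$ are the scaling estimators from the two windows. It does not involve $\sigma$.

The second is designed for means with eigenvalues in $[\lambda,\kappa\lambda]$. Divide each window into two halves, and each half into $h/4$ consecutive pairs. If $m\nu^2\ge1$, assign to a pair the feature $Z^2/(m\nu^2)$, where $Z$ is its difference as above. Otherwise, assign the average of its two logarithms. For $k=1,2$, let $G_k(x)$ be the mean feature of the $k$th half of the left window minus that of the $k$th half of the right window. In the spirit of Chen and Qin (2010), set $T_2(x)=\langle G_1(x),G_2(x)\rangle$.

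Given a threshold, collect the points where the statistic reaches it. Split them into groups wherever consecutive points are at least $2h$ apart, and report one maximizer $\hat\tau_j$ from each group. We say that *sure coverage* holds if $\hat J=J$ and $|\hat\tau_j-\tau_j|<h$ for all $j$.

## 4 Theory

The constants $c,C>0$ depend only on $\beta$, except that in Theorem 3 they depend only on $\kappa$. Write
$$\mathcal I=m+\nu^{-2}.$$
The first term measures the information in the shape of the noise, and the second the information in its location. All proofs are in the appendix.

**Theorem 1.** *Suppose that Assumption 1 holds and $\mu_1=\dots=\mu_n=\mu$.*

*(a) Let $t\ge1$ and $n\ge C\log^2(em)\{t+\log(em)\}$. For every $\sigma>0$ and every SPD matrix $\mu$,*
$$\Pr\{g^2(\hat\mu,\mu)\le Cmt/n\}\ge1-e^{-t}.$$

*(b) For Gaussian errors, any $m,n,\sigma,\lambda$, and any estimator $\tilde\mu$,*
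$$\sup_{\lambda I\preceq\mu\preceq e\lambda I}\Pr\{g^2(\tilde\mu,\mu)\ge c\,m^2/(n\mathcal I)\}\ge1/2.$$

The sample Fréchet mean has risk at most $d\nu^2/n$ when $\mu\succeq\lambda I$. Thus, for $n\ge C\log^3(em)$, the minimax rate on this set is $\min(m^2\nu^2,m)/n$, and on the whole cone it is $m/n$. The Fréchet mean is rate optimal on $\{\mu\succeq\lambda I\}$ exactly when $\nu\lesssim m^{-1/2}$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $L\ge C\log^2(em)\log(mn)$ and $\delta^2L\ge Cm\log n$, then $T_1$ with threshold $\delta^2/4$ has sure coverage with probability at least $1-1/n$. This holds for every $\sigma$ and every sequence in $\Theta(\delta,L)$.*

*(b) Let $\beta>1$, $n/L\to\infty$ and $\delta^2L\le cm\log(n/L)$. There is a law of i.i.d. errors satisfying Assumption 1 such that, for every $\sigma$ and every estimator $\hat J$,*
$$\sup_{\Theta(\delta,L)}\Pr(\hat J\ne J)\ge1/2-o(1).$$

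The least favorable errors in (b) have a random overall scale. Without this source of variation, much smaller jumps can be detected.

**Theorem 3.** *Fix $\kappa>1$. Suppose that the errors are Gaussian, and restrict $\Theta(\delta,L)$ to sequences with $\lambda I\preceq\mu_i\preceq\kappa\lambda I$. Put $c_\kappa=\kappa^{-2}(2+\log\kappa)^{-1}$.*

*(a) If $L\ge C(1+m^{-1}\log n)$ and*
$$\delta^2L\ge C\,(m\sqrt{\log n}+\log n)/\mathcal I,$$
*then $T_2$ with threshold $c_\kappa^2\delta^2/2$ has sure coverage with probability at least $1-1/n$.*

*(b) Let $\ell=\log(n/L)\to\infty$ and $L\ge\log n$. If $\delta^2L\le c\,(m\sqrt\ell+\ell)/\mathcal I$, then every estimator has $\sup\Pr(\hat J\ne J)\ge1/2-o(1)$.*

**Remark 1.** When $\sigma\asymp\lambda$ and $m\ge\sqrt{\log n}$, the signal condition in Theorem 3 is $\delta^2L\gtrsim\sqrt{\log n}$. The condition of Lin, Kong and Sun (2019) is then of order $m^2$, and the optimal Euclidean condition is of order $m\sqrt{\log n}$. In this regime, larger matrices do not make detection harder.

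## 5 Discussion

The heterogeneity in model (1) bounds the difficulty of estimation, however large the noise and however nearly singular the mean. The gain relies on isotropy of the errors, which the guarantee of Lin, Kong and Sun (2019) does not require. A change in the error covariance would be read by our procedures as a change in the mean. The noise level matters less: using a wrong $\sigma$ only multiplies $\hat\mu$ by a scalar, and leaves $T_1$ unchanged.

Two questions remain open. We do not know whether Theorem 1(a) holds for a bounded number of observations. We also do not know the Gaussian detection boundary over the whole cone. For $\log n\le L\le n^{1-c}$ and $L$ as in Theorem 2(a), our results place it between $\sqrt{\log n}+m^{-1}\log n$ and $m\log n$.

# Appendix

## S.1 Preliminary

**The kernel.** From (2), $K^2(x,y)=e^{x+y}\varphi(x-y)$, where
$$\varphi(t)=\Big\{\frac{t/2}{\sinh(t/2)}\Big\}^2\le\min(1,Ce^{-3|t|/4}).$$
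Moreover $\partial_x\log K^2(x,y)=q(x-y)$, where $q(t)=2/t-2/(e^t-1)$ and $q(0)=1$. We have
$$q(t)+q(-t)=2,\qquad q(t)\ge\frac{2}{2+t_+}. \tag{S.1}$$
For $t>0$ the inequality is equivalent to $e^t\ge1+t+t^2/2$. For $t<0$ it follows from $\coth u\ge1/u$ for $u>0$. In particular $0<q<2$, so $\log\varphi$ is 1-Lipschitz.

For $A=\operatorname{diag}(a)$, write $K_{jl}=K(a_j,a_l)$, $q_{jl}=q(a_j-a_l)$ and $t_{jl}=|a_j-a_l|$. Isotropy gives
$$\Phi_A(X)_{jk}=\tfrac12 1_{j=k}\sum_lK_{jl}^2X_{ll}+\tfrac12K_{jk}^2X_{jk}.$$
Hence $\Phi_A$ is a positive semidefinite operator on $\mathrm{Sym}(m)$. It acts on diagonal matrices through the positive semidefinite matrix $v_{jl}=\frac12(1+1_{j=l})K_{jl}^2$.

**Equivariant maps.** Suppose that a smooth map commutes with orthogonal conjugation and sends $\operatorname{diag}(a)$ to $\operatorname{diag}(f(a))$. If the $a_j$ are distinct, its differential at $\operatorname{diag}(a)$ acts on the diagonal by the Jacobian of $f$. It multiplies the off-diagonal entry $(j,k)$ by $(f_j-f_k)/(a_j-a_k)$. The latter follows by differentiating along conjugations.

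**Known results.** Let $G$ be standard normal on $\mathrm{Sym}(m)$.

* **(F1)** If $\xi$ satisfies Assumption 1, $\mathcal N$ is a seminorm and $r\ge1$, then
$$\{\mathbb E\mathcal N(\xi)^r\}^{1/r}\le C\Big\{\mathbb E\mathcal N(G)+\sqrt r\sup_{\|X\|_F\le1}\mathcal N(X)\Big\}.$$
This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).
* **(F2)** A centered Gaussian symmetric matrix $W$ with $\mathbb EW^2=I$ satisfies $\mathbb E\|W\|_p\le\sqrt p\,m^{1/p}$ for even $p$ (Buchholz, 2001). Hence $\mathbb E\|W\|\le C\sqrt{\log(em)}$.
* **(F3)** Let $X_1,\dots,X_N$ be independent centered symmetric $k\times k$ matrices with $\mathbb E\|X_i\|_p^r\le r!\,b^r$ for all integers $r\ge2$. Then $\|N^{-1}\sum X_i\|_p\le Cb(\sqrt{s/N}+s/N)$ outside an event of small probability. This probability is at most $2ke^{-s}$ for $p=\infty$ (Tropp, 2012, Theorem 6.2), and at most $2e^{-s}$ for $p=4$ (Pinelis, 1994, Theorem 3.3; Ball, Carlen and Lieb, 1994).
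* **(F4)** For SPD matrices, $\|\log\Gamma'-\log\Gamma\|_p\le\|\log(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})\|_p$ (Bhatia, 2003).

## S.2 Proofs

### Stability of the scaling equation

**Lemma S.1.** *Let $W$ be a random symmetric matrix with finite second moments. Put $\Psi(X)=\mathbb E(WXW)$ and $R=\Psi(I)$. Suppose that*
$$\|R-I\|\le0.01,\qquad \langle X,\Psi(X)\rangle\ge-0.01\|X\|_F^2\quad\text{for all }X\in\mathrm{Sym}(m).$$
*Then $\Psi(e^H)=e^{-H}$ has exactly one symmetric solution, and it satisfies*
$$m^{-1/3}\|H\|_3\le Cm^{-1/4}\|R-I\|_4.$$

*Proof.* Let a symmetric $H$ have eigenvalues $x_j$ and orthonormal eigenvectors $u_j$. Put $w_{jl}=\mathbb E(u_j^TWu_l)^2$ and $r_j=\sum_lw_{jl}=u_j^TRu_j$. Applying the hypotheses to $X=\sum z_ju_ju_j^T$ gives
$$\tfrac12\sum_{j,l}w_{jl}(z_j+z_l)^2\ge0.98\sum_jz_j^2\qquad(z\in\mathbb R^m). \tag{S.2}$$

*Existence and uniqueness.* The solutions correspond to the critical points of $f(S)=\frac12\langle S,\Psi(S)\rangle-\log\det S$, and
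$$f(e^H)=\tfrac12\sum_{j,l} w_{jl}\{e^{x_j+x_l}-(x_j+x_l)\}-\sum_j(1-r_j)x_j .$$
We have $e^s-s\ge|s|$. Also $|x_j+x_l|\ge\frac12(z_j+z_l)^2$ for $z_j=\operatorname{sign}(x_j)|x_j|^{1/2}$. So (S.2) gives $f(e^H)\ge0.48\|H\|_1$, and a minimizer exists.

Along a geodesic $S^{1/2}e^{sX}S^{1/2}$, the function $f$ is a nonnegative combination of exponentials in $s$ plus an affine term. It is therefore convex and analytic in $s$. Two critical points would make it constant on a whole geodesic, contradicting the lower bound.

*The estimate.* At the solution, $1-r_j=\sum_lw_{jl}(e^{x_j+x_l}-1)$. Multiplying by $x_j^3$ and symmetrizing,
$$\sum_jx_j^3(1-r_j)=\tfrac12\sum_{j,l}w_{jl}(x_j^3+x_l^3)(e^{x_j+x_l}-1). \tag{S.3}$$
We use an inequality of Stroock–Varopoulos type. Let $\psi(x)=x|x|(1+|x|)^{-1/2}$. For real $x,y$, put $s=x+y$ and $T=\max(|x|,|y|)$. Then:

* $|x^3+y^3|\ge\frac34|s|T^2$ and $|e^s-1|\ge|s|/(1+2T)$, and both expressions have the sign of $s$;
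* $0\le\psi'\le2T(1+T)^{-1/2}$ on $[-T,T]$.

Since $\psi$ is odd, it follows that
$$(x^3+y^3)(e^s-1)\ge\frac38\,\frac{T^2s^2}{1+T}\ge\frac3{32}\{\psi(x)+\psi(y)\}^2 .$$
Combining this with (S.2) and (S.3), and writing $\eta_j=|1-r_j|\le0.01$,
$$\sum_j\frac{x_j^4}{1+|x_j|}\le11\sum_j|x_j|^3\eta_j .$$
If $|x_j|/(1+|x_j|)\ge22\eta_j$, the $j$th term on the right is at most half the $j$th term on the left. Otherwise $|x_j|\le29\eta_j$. Therefore
$$\sum_j\frac{x_j^4}{1+|x_j|}\le C\sum_j\eta_j^4\le Cm\eta^4,\qquad \eta:=m^{-1/4}\|R-I\|_4\le0.01 .$$
If $\eta=0$, then $H=0$. Otherwise, sum the inequality $|x|^3\le\eta^3+2\eta^{-1}x^4/(1+|x|)$ to obtain $\|H\|_3^3\le Cm\eta^3$. ∎

### Proof of Proposition 1

*Step 1: existence and smoothness.* Let $A=\operatorname{diag}(a)$. The function $\frac12\sum_{j,l} v_{jl}e^{-x_j-x_l}+\sum_j x_j$ is coercive because $v_{jj}>0$. At a minimizer, $\gamma_j=e^{x_j}$ makes
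$$P_{jl}=\frac{v_{jl}}{\gamma_j\gamma_l}$$
doubly stochastic. Thus $\Gamma=\operatorname{diag}(\gamma)$ solves the population equation. The matrix $P$ is positive semidefinite.

Lemma S.1 applies to $W=\Gamma^{-1/2}Z\Gamma^{-1/2}$, with $R=I$ and $\Psi\succeq0$. This gives uniqueness, and hence equivariance of $F$. The linearization of the population equation is conjugate to $X\mapsto X+\Psi(X)$, which is invertible. By the implicit function theorem, $F$ is smooth.

Write $U=F'_A(H)$ for the differential of $F$. We will prove that
$$\|H\|_F^2\le Cm^{1/3}\|U\|_3^2. \tag{S.4}$$
The differential then has a uniformly bounded inverse, so $F$ is a diffeomorphism by Hadamard's global inverse function theorem. Integrating (S.4) along the segment from $F(A)$ to $F(A')$ gives (4). By equivariance and continuity, it suffices to prove (S.4) for diagonal $A$ with distinct entries.

*Step 2: locality of $P$.* Write $\gamma_j=e^{a_j}\rho_j$, so that
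$$P_{jl}=\frac{1+1_{j=l}}2\,\frac{\varphi(t_{jl})}{\rho_j\rho_l}.$$
Since $P_{jj}\le1$, we have $\rho_j\ge1$. The row sum condition reads
$$\rho_j=\tfrac12\Big(\zeta_j+\sqrt{\zeta_j^2+2}\Big),\qquad \zeta_j=\tfrac12\sum_l\varphi(t_{jl})/\rho_l. \tag{S.5}$$
As $\log\varphi$ is 1-Lipschitz, $\zeta_j\le e^{t_{jk}}\zeta_k$. Consequently
$$\rho_j\le e^{t_{jk}}\rho_k,\qquad P_{jl}\le2e^{2t_{jk}}P_{kl}. \tag{S.6}$$

Define
$$s_j=\sum_lP_{jl}q_{jl}\le2,\qquad n_j=\#\{l:\lfloor a_l\rfloor=\lfloor a_j\rfloor\},\qquad M_{jl}=\frac{e^{-t_{jl}/4}}{\sqrt{n_jn_l}}.$$
Schur's test with the vector $(n_j^{-1/2})$ gives $\|M\|\le C$. Keep in $s_j$ only the indices counted by $n_j$. Then (S.1) and (S.6) give $s_j\ge cn_j/\rho_j^2$, and so
$$P_{jl}\le C\sqrt{s_js_l}\,e^{-t_{jl}/2}M_{jl}. \tag{S.7}$$

Next let $B_j=\sum_lP_{jl}e^{t_{jl}/2}\ge1$ and $b_j=1+\log B_j$. We have
$$\sum_jB_j\le Cm,\qquad|\log B_j-\log B_k|\le1+3t_{jk},\qquad s_j\ge1/b_j. \tag{S.8}$$
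The first bound follows from (S.7) and $\|M\|\le C$, and the second from (S.6). For the third, (S.1) and two applications of Jensen's inequality give
$$s_j\ge\frac2{2+\sum_lP_{jl}t_{jl}}\ge\frac2{2+2\log B_j}.$$

*Step 3: diagonal entries.* Let $x$ and $z$ be the diagonals of $H$ and $U$. Differentiating $\sum_lP_{jl}=1$ gives
$$s_jx_j+\sum_lP_{jl}q_{lj}x_l=y_j,\qquad y=(I+P)z. \tag{S.9}$$
Since $P$ is doubly stochastic, $\|y\|_3\le2\|z\|_3\le2\|U\|_3$.

Put $V_{jl}=P_{jl}q_{lj}/\sqrt{s_js_l}$. By (S.1), the symmetric part of $V$ has entries $P_{jl}/\sqrt{s_js_l}$, so it is positive semidefinite. By (S.7), $0\le V_{jl}\le Ce^{-t_{jl}/2}M_{jl}$.

We now conjugate by a weight, as in Combes and Thomas (1973). For $0<\epsilon\le1/12$, let $V^\epsilon_{jl}=B_j^\epsilon V_{jl}B_l^{-\epsilon}$. By (S.8),
$$|V^\epsilon_{jl}-V_{jl}|\le V_{jl}\{e^{\epsilon(1+3t_{jl})}-1\}\le C\epsilon M_{jl}.$$
Fix an absolute constant $\epsilon$ small enough that $\|V^\epsilon-V\|\le1/2$. The symmetric part of $I+V^\epsilon$ is then at least $I/2$.

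By (S.9), $I+V^\epsilon$ sends the vector $(B_j^\epsilon s_j^{1/2}x_j)_j$ to $(B_j^\epsilon s_j^{-1/2}y_j)_j$. Hence
$$\sum_jB_j^{2\epsilon}s_jx_j^2\le4\sum_jB_j^{2\epsilon}y_j^2/s_j .$$
Since $s_j\ge1/b_j$, we have $B_j^{2\epsilon}s_j\ge c$ and $B_j^{2\epsilon}/s_j\le CB_j^{1/3}$. Hölder's inequality and (S.8) give
$$\sum_jH_{jj}^2\le C\Big(\sum_jB_j\Big)^{1/3}\|y\|_3^2\le Cm^{1/3}\|U\|_3^2. \tag{S.10}$$

*Step 4: off-diagonal entries.* Let $u=a_j-a_k>0$. We claim that
$$\log\gamma_j-\log\gamma_k\ge cu/b_j. \tag{S.11}$$
Put $\omega_j=e^{a_j}\zeta_j=\frac12\sum_lK_{jl}^2/\gamma_l$. By (S.5), $\gamma_j$ is an increasing function of $(\omega_j,e^{a_j})$ that is homogeneous of degree one. So $\gamma_k/\gamma_j\le\max(\omega_k/\omega_j,e^{-u})$, and it suffices to bound
$$\frac{\omega_k}{\omega_j}=\sum_l\pi_l\exp\Big\{-\int_{a_k}^{a_j}q(s-a_l)\,ds\Big\},\qquad\pi_l=\frac{\varphi(t_{jl})}{2\rho_l\zeta_j}.$$
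The $\pi_l$ sum to one. Since $\zeta_j=\rho_j-1/(2\rho_j)\ge\rho_j/2$, they satisfy $\pi_l\le2P_{jl}$, and so $\sum_l\pi_le^{t_{jl}/2}\le2B_j$. By (S.1), the integral is at least
$$\max\Big\{\frac{2u}{2+t_{jl}},\ (u-t_{jl})_+\Big\}.$$

If $u\ge4b_j$, then
$$\omega_k/\omega_j\le\sum_l\pi_le^{-(u-t_{jl})/2}\le2B_je^{-u/2}\le e^{-u/4}.$$
If $u<4b_j$, Markov's inequality shows that $\pi$ gives mass at least $1/2$ to $\{l:t_{jl}\le2\log(4B_j)\}$. On this set the integral is at least $u/(3b_j)$. Thus
$$\omega_k/\omega_j\le\tfrac12+\tfrac12e^{-u/(3b_j)}\le e^{-cu/b_j}.$$
This proves (S.11).

It follows that $|H_{jk}|\le C\max(b_j,b_k)|U_{jk}|$ for $j\neq k$. Using $b_j^6\le CB_j$,
$$\sum_{j\ne k}H_{jk}^2\le C\sum_jb_j^2(U^2)_{jj}\le C\Big(\sum_jb_j^6\Big)^{1/3}\|U^2\|_{3/2}\le Cm^{1/3}\|U\|_3^2 .$$
Together with (S.10), this proves (S.4). ∎

### Proof of Theorem 1(a)

Let $\Gamma=\Gamma_A$ and $W_i=\Gamma^{-1/2}Z_i\Gamma^{-1/2}$. Then $\mathbb EW_i^2=I$, and the operator $X\mapsto\mathbb E(W_iXW_i)$ is positive semidefinite on $\mathrm{Sym}(m)$.

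In the eigenbasis of $A$, the matrix $W_i$ is obtained by multiplying the entries of $\tilde\xi_i$ by $\{\varphi(t_{jl})/(\rho_j\rho_l)\}^{1/2}\le1$. So (F1) and (F2) give, for all integers $r\ge1$,
$$\mathbb E\|W_i\|^{2r}\le r!\,\{C\log(em)\}^r,\qquad\mathbb E\|W_i^2\|_4^r\le r!\,(Cm^{1/4})^r.$$

Apply (F3) with $p=\infty$ to the centered versions of $W_i^2$ and of the $d$-dimensional operators $X\mapsto W_iXW_i$. Apply it also with $p=4$ to $W_i^2-I$. Under the stated bound on $n$, the following hold with probability at least $1-e^{-t}$:

* the empirical law of $W_1,\dots,W_N$ satisfies the hypotheses of Lemma S.1;
* its matrix $R=N^{-1}\sum W_i^2$ satisfies $\|R-I\|_4\le Cm^{1/4}\sqrt{t/n}$.

Under the substitution $e^{-H}=\Gamma^{-1/2}\widehat\Gamma\,\Gamma^{-1/2}$, the sample equation in (3) becomes the equation of Lemma S.1. Hence $\widehat\Gamma$ exists and is unique. Proposition 1, (F4) and Lemma S.1 give, in turn,
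$$g(\hat\mu,\mu)\le Cm^{1/6}\|\log\widehat\Gamma-\log\Gamma\|_3\le Cm^{1/6}\|H\|_3\le C\sqrt{mt/n}.\qquad∎$$

### Proof of Theorem 1(b)

We set up a local family that will also be used for Theorem 3. Here take $\kappa=e$. Let $\mu_0=\sqrt\kappa\lambda I$, $\nu_0=\nu/\sqrt\kappa$ and $\mu_H=\mu_0e^{-H}$.

Choose absolute constants $C_0\geq1$ and $c_0>0$ such that
$$\Omega=\{\|G\|\le C_0\sqrt m,\ \|G\|_F\ge c_0m\}$$
has probability at least $1/2$. Let $\Pi$ be the law of $H=\epsilon m^{-1/2}G$ conditional on $\Omega$. When $\|H\|\le C_0\epsilon$ and $\epsilon$ is below a small constant, the spectrum of $\mu_H$ lies in $[\lambda,\kappa\lambda]$.

Under $\mu_H$, the variable $(\log Y-\log\mu_0)/\nu_0$ has law $N(u_H,I+\mathcal E_H)$, where $u_H=-H/\nu_0$ and $\mathcal E_H=D_H^2-I$. Define $\mathcal L_H(X)=(HX+XH)/2$. Its eigenvalues are averages of pairs of eigenvalues of $H$, so
$$\|\mathcal L_H\|\le\|H\|,\qquad\|\mathcal L_H\|_{\rm HS}\le\sqrt m\|H\|_F.$$
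Since $K^2(x,y)=1+x+y+O(x^2+y^2)$,
$$\mathcal E_H=2\mathcal L_H+\mathcal R_H,\qquad\|\mathcal E_H\|\le C\epsilon,\qquad\|\mathcal R_H\|\le C\epsilon^2,\qquad\|u_H\|_F^2\le C\mathcal Im\epsilon^2. \tag{S.12}$$

The Kullback–Leibler divergence from this law to $N(0,I)$ is therefore at most $C\mathcal Im\epsilon^2$. Take $\epsilon^2=c_1m/(n\mathcal I)\le c_1$. For small $c_1$, the mutual information between $H\sim\Pi$ and the sample is at most $d$.

Bounding the normal density by its maximum shows that any Frobenius ball of radius $r\epsilon\sqrt{d/m}$ has $\Pi$-mass at most $2(r\sqrt e)^d$. This is at most $e^{-4d}$ for a small absolute $r$. By Fano's inequality, any estimator lies within this radius of $H$ with probability at most $(d+\log2)/(4d)<1/2$. The squared radius is at least $cm^2/(n\mathcal I)$. ∎

### Two reductions for change points

Call $x$ *flat* if $|x-\tau_j|\ge h$ for all $j$. The mean is then constant on $(x-h,x+h]$.

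**Lemma S.2.** *Sure coverage holds if the statistic is below the threshold at all flat points and reaches it at all change points.*

*Proof.* Every selected point is within distance less than $h$ of some $\tau_j$, and every $\tau_j$ is selected. Points near the same change point are less than $2h$ apart. Points near different change points are more than $L-2h\ge2h$ apart. ∎

**Lemma S.3.** *Let $p_0,p',p''$ be the densities of one observation under means $\mu_0,\mu',\mu''$. Here $\mu',\mu''$ are drawn independently from a prior supported at distance at least $\delta$ from $\mu_0$. Put $\varrho=\int p'p''/p_0$. If $n/L\to\infty$ and $\mathbb E\varrho^L\le4\sqrt{n/L}$, then every estimator has $\sup\Pr(\hat J\ne J)\ge1/2-o(1)$.*

*Proof.* Compare the constant sequence $\mu_0$ with the following mixture. Choose $b$ uniformly from $\{1,\dots,\lfloor n/L\rfloor-2\}$, and replace $\mu_0$ by $\mu'$ on $(bL,(b+1)L]$. These sequences lie in $\Theta(\delta,L)$ and have $J=2$.

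Likelihood ratios on distinct blocks are independent with mean one under $\mu_0$. So the chi-square divergence is at most $\mathbb E\varrho^L/(\lfloor n/L\rfloor-2)$, which tends to zero. ∎

### Proof of Theorem 2

(a) Apply Theorem 1(a) with $t=2\log n$ to each window of length $h$ on which the mean is constant. There are at most $n$ such windows. With probability at least $1-1/n$, all their estimators have error at most $\delta/5$. Then $T_1^{1/2}\le2\delta/5$ at flat points and $T_1^{1/2}\ge3\delta/5$ at change points. Lemma S.2 concludes the proof.

(b) Choose $\alpha>0$ with $(1+2\alpha)^{3/2}=\beta$. Let $V$ have density $s^2e^{-s}/2$ on $(0,\infty)$, independently of $G$. Put $\xi=\beta e^{-\alpha V}G$. Since $\mathbb Ee^{-2\alpha V}=\beta^{-2}$ and $\beta e^{-\alpha V}\le\beta$, Assumption 1 holds.

Take $\mu_0=\lambda I$ and $\mu'=e^{\alpha\epsilon}\mu_0$, which are at distance $\alpha\epsilon\sqrt m$. The variable $(\log Y-\log\mu_0)/\nu$ equals $\xi$ under $\mu_0$, and equals $e^{-\alpha\epsilon}\xi+(\alpha\epsilon/\nu)I$ under $\mu'$. The supremum over $\Theta(\delta,L)$ allows $\lambda\to0$ for each fixed $m$ and $n$. Since $\xi$ has a density, the effect of the shift then vanishes in total variation, and we may omit it in Lemma S.3.

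What remains of the change is the replacement of $V$ by $V+\epsilon$. We use data processing, the bound $(1-x)_+^4\le1-4x+6x^2$ for $x\geq0$, and $\mathbb EV^{-1}=\mathbb EV^{-2}=1/2$. These give
$$\varrho\le e^{2\epsilon}\,\mathbb E(1-\epsilon/V)_+^4\le e^{2\epsilon}(1-2\epsilon+3\epsilon^2)\le e^{3\epsilon^2}.$$
Take $\epsilon^2=\log(n/L)/(6L)$. The claim follows with $c=\alpha^2/6$. ∎

### Proof of Theorem 3(a)

*The signal.* The parameters $A$ lie in the convex set of matrices with spectrum in $[\log(\nu/\kappa),\log\nu]$. On this set $\nu/\kappa\le K_{jl}\le\nu$ and $q_{jl}\ge2/(2+\log\kappa)$. We show that the differential of $A\mapsto\Phi_A(I)$ has quadratic form at least $c_\kappa m\nu^2\|H\|_F^2$. It suffices to treat diagonal $A$ with distinct entries.

For a diagonal direction $x$, (S.1) and $v\succeq0$ show that the form equals
$$\sum_jx_j^2\sum_lv_{jl}q_{jl}+x^Tvx\ \ge\ c_\kappa m\nu^2\sum_jx_j^2.$$
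The off-diagonal multipliers are divided differences of $s\mapsto\frac12\sum_lK^2(s,a_l)+\frac12e^{2s}$. The derivative of this function is also at least $c_\kappa m\nu^2$ on the interval. Integrating along segments,
$$\|\Phi_A(I)-\Phi_{A'}(I)\|_F\ge c_\kappa m\nu^2\|A-A'\|_F .$$
Thus, for either choice of feature, $\Delta=\mathbb EG_1(x)=\mathbb EG_2(x)$ vanishes at flat points and satisfies $\|\Delta\|_F\ge c_\kappa\delta$ at change points.

*The noise.* At such a point, write $G_k=\Delta+\chi_k$, with $\chi_1,\chi_2$ independent. For $w=C/(L\mathcal I)$, we claim that
$$\log\mathbb Ee^{\langle X,\chi_k\rangle}\le w\|X\|_F^2\qquad\text{whenever }\|X\|\le1/w. \tag{S.13}$$

If $m\nu^2<1$, then $\chi_k$ is Gaussian with covariance at most $C\nu^2/L$, and $\nu^2\le2/\mathcal I$. This gives (S.13).

If $m\nu^2\ge1$, then $\langle X,\chi_k\rangle$ is a signed sum of $h/2$ independent centered Gaussian quadratic forms. Their operators are $Q=4D_A\mathcal L_XD_A/(hm\nu^2)$, which satisfy
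$$\|Q\|\le\frac{4\|X\|}{hm},\qquad\|Q\|_{\rm HS}^2\le\frac{16\|X\|_F^2}{h^2m}.$$
Each form has log moment generating function at most $2\|Q\|_{\rm HS}^2$ when $\|Q\|\le1/4$. Since $1/m\le2/\mathcal I$, (S.13) follows.

By Chernoff's bound, for $s>0$,
$$\Pr\{\langle X,\chi_k\rangle>2\sqrt{ws}\}\le e^{-s}\quad\text{for }X\in\mathcal K_s:=\{X:\|X\|_F\le1,\ \|X\|\le(ws)^{-1/2}\}. \tag{S.14}$$
Let $t=6\log n$. The assumption on $L$ gives $16w(3m+t)\le1$.

Apply (S.14) with $s=3m+t$ to $\pm uu^T$, for $u$ in a $1/4$-net of the unit sphere of size at most $9^m$. This gives $\|\chi_2\|\le1$ with probability at least $1-2e^{-t}$.

Next take $s=2d+t$, and a $1/2$-net of $\mathcal K_s$ in the norm whose unit ball is $\mathcal K_s$. It can be chosen of size at most $5^d$. This gives $\sup_{X\in\mathcal K_s}\langle X,\chi_2\rangle\le4\sqrt{ws}$ with probability at least $1-e^{-t}$. On both events, $\|\chi_2\|_F\le4\sqrt{ws}$. Otherwise $\chi_2/\|\chi_2\|_F$ would belong to $\mathcal K_s$ and violate the last bound.

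Finally, $\mathcal K_t$ is the whole Frobenius unit ball. Apply (S.14) with $s=t$ in the directions $\pm\Delta$ and, conditionally on $\chi_2$, in the directions $\pm\chi_2$. With probability at least $1-9e^{-t}$,
$$\big|T_2(x)-\|\Delta\|_F^2\big|\le4\|\Delta\|_F\sqrt{wt}+Cw(m\sqrt t+t).$$
Under the signal condition, the right side is less than $\frac12\max(\|\Delta\|_F^2,c_\kappa^2\delta^2)$. A union bound over $x$ and Lemma S.2 finish the proof. ∎

### Proof of Theorem 3(b)

Use the family $\mu_H$ in (S.12), and let primes refer to $H'$. Gaussian integration gives
$$\begin{aligned}\log\varrho={}&-\tfrac12\log\det(I-\mathcal E\mathcal E')+\langle u,(I-\mathcal E'\mathcal E)^{-1}u'\rangle\\&+\tfrac12\langle u,(I-\mathcal E'\mathcal E)^{-1}\mathcal E'u\rangle+\tfrac12\langle u',(I-\mathcal E\mathcal E')^{-1}\mathcal Eu'\rangle.\end{aligned} \tag{S.15}$$

First take the point mass at $H=\epsilon I$. Then $\log\varrho\le C\mathcal Im\epsilon^2$. Choose $\epsilon^2=c_1\ell/(L\mathcal Im)$, which is at most $c_1$. For small $c_1$, Lemma S.3 applies to jumps of squared size $c_1\ell/(L\mathcal I)$.

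Now take the prior $\Pi$. Expanding (S.15) with the help of (S.12),
$$\log\varrho\le\Lambda_H(H')+\Lambda'_{H'}(H)+C\mathcal Im\epsilon^4,$$
where
$$\begin{aligned}\Lambda_H(X)&=\operatorname{tr}(\mathcal E_H\mathcal L_X)+\nu_0^{-2}\langle H+H^2,X\rangle,\\ \Lambda'_{H'}(X)&=\operatorname{tr}(\mathcal R_{H'}\mathcal L_X)+\nu_0^{-2}\langle H'^2,X\rangle .\end{aligned}$$
Both are linear functionals of $X$ with norm at most $C\mathcal I\sqrt m\,\epsilon$.

Remove the conditioning at the cost of a factor $4$, keeping the indicators of $\Omega$. Apply the Cauchy–Schwarz inequality. In each factor, drop the indicator of the linear argument and integrate that Gaussian variable first. Since $m\le\mathcal I$, this yields
$$\mathbb E\varrho^L\le4\exp(CL\mathcal Im\epsilon^4+CL^2\mathcal I^2\epsilon^4)\le4\exp(C'L^2\mathcal I^2\epsilon^4).$$
Choose $\epsilon^2=c_1\sqrt\ell/(L\mathcal I)$, which is at most $c_1$ for large $n$. For small $c_1$, Lemma S.3 applies to jumps of squared size at least $c_0^2c_1m\sqrt\ell/(L\mathcal I)$. Using whichever of the two priors gives the larger jump proves the claim. ∎
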